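# A Short Proof of the Che–Li Convergence Theorem for Split Variational Inclusion Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Che and Li gave an algorithm in real Hilbert spaces for solving a split variational inclusion together with a nonexpansive fixed point problem. It converges strongly when a common solution exists, the step size and the weight of the contraction are small enough, and the control parameters tend to zero, have infinite sum and have bounded variation. We prove this theorem by summing two inequalities over a block of consecutive iterates. The proof uses no asymptotic regularity, no demiclosedness principle, no lemma on recursive inequalities and no earlier convergence theorem for nonexpansive iterations. It also covers a step size interval twice as long as the original one.**

***Index Terms*—Split variational inclusion, Nonexpansive mapping, Strong convergence, Block averages**

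## I. Introduction

In 2011, Moudafi [1] formulated a class of split monotone inclusions. Its basic member is the split variational inclusion problem (SVIP): find $x\in H_1$ with

$$0\in B_1(x)\quad\text{and}\quad 0\in B_2(Ax). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $B_i:H_i\to 2^{H_i}$ is maximal monotone. We write $\Gamma$ for the set of solutions and $J_i=(I+\lambda B_i)^{-1}$ for the resolvents, with $\lambda>0$ fixed.

In 2012, Byrne et al. [2] approached (1) by iterating the mapping $J_1(I+\tau A^*(J_2-I)A)$. Kazmi and Rizvi [3] in 2014, and Sitthithakerngkiet et al. [4] in 2015, combined this mapping with viscosity and steepest descent steps in order to handle additional fixed point constraints.

In 2017, Che and Li [5] studied the scheme

$$\begin{cases} y_n=J_1\big(a_n\xi f(x_n)+(I-a_nD)Sx_n\big),\\ x_{n+1}=J_1\big(y_n+\tau A^*(J_2-I)Ay_n\big),\end{cases} \tag{2}$$

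in which $S$ is nonexpansive, $f$ is a contraction and $D$ is strongly positive. Under the conditions recalled in Section III, they showed that $\{x_n\}$ converges strongly to a point of $\Gamma$ fixed by $S$ [5, Theorem 3.1]. Their proof passes through ten numbered limit relations for differences and residuals.

The shortest route known to us from existing results is to rewrite (2) as a viscosity iteration [6], [7] for one nonexpansive mapping (see Remark 3.1). Such iterations descend from those of Halpern [8] and Wittmann [9], and are closely related to those of Yamada [10] and of Marino and Xu [11]. Reductions among these methods appear in [12]–[15]. A reduction, however, leaves the convergence argument inside the theorem quoted. The usual argument there proves asymptotic regularity from a recursive inequality, applies the demiclosedness principle, and then solves a second recursive inequality. See [11], or the textbook treatment of Halpern's iteration [16, Theorem 30.1], which was formalized in 2026 [17].

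We replace that argument by a direct one. If the iterates did not converge, their weighted averages over suitable blocks would have a weak limit separated from the solution set by a hyperplane. A summation by parts shows that this limit is nevertheless a solution.

The device of showing that a weak limit of averages is a fixed point by telescoping squared distances comes from the nonlinear ergodic theory of Baillon [18] and of Brézis and Browder [19]. Blocks of prescribed total weight are familiar from stochastic approximation [20]. Our contribution is to combine the two into a proof of strong convergence of the iterates themselves. The preparatory Lemmas 3.1 and 3.2 are standard (compare [2], [16], [21] and [10], [11], respectively), and we include their proofs.

## II. Preliminaries

Let $H$ be a real Hilbert space, and let $F(R)$ denote the fixed point set of a mapping $R:H\to H$. The mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with constant* $\beta$ if it is $\beta$-Lipschitz with $\beta<1$. A bounded linear operator $D$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

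A mapping $J$ is *firmly nonexpansive* if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$ for all $x,y$. Expanding the square shows that this is equivalent to

$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2. \tag{3}$$

In particular, $I-J$ is then firmly nonexpansive too.

We rely only on the following textbook facts.

**Lemma 2.1** [16]

(a) The resolvent of a maximal monotone mapping $B$ is single-valued, defined on all of $H$ and firmly nonexpansive. Its fixed point set is $B^{-1}(0)$.

(b) The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Moreover, $z=P_Cy$ if and only if $z\in C$ and $\langle y-z,x-z\rangle\le0$ for all $x\in C$.

(c) A contraction of $H$ has exactly one fixed point.

(d) A bounded sequence in $H$ has a weakly convergent subsequence.

## III. Main Results

Let $H_i$, $A$, $B_i$ and $J_i$ be as in Section I, and let $L_1=\|A\|^2$, which is the spectral radius of $AA^*$. The standing assumptions are these.

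**(A1)** $S:H_1\to H_1$ is nonexpansive, and $\Omega=\Gamma\cap F(S)\neq\emptyset$.

**(A2)** $f:H_1\to H_1$ is a contraction with constant $\beta\in(0,1)$, $D$ is a strongly positive bounded linear operator on $H_1$ with coefficient $\bar\gamma$, and $0<\xi<\bar\gamma/\beta$.

**(A3)** $\tau>0$ and $\tau L_1<2$.

Che and Li require $\tau L_1<1$ in place of (A3). The target spaces of $A$ and $f$, which are misprinted in their statement, have been corrected here.

**Lemma 3.1** Put $G=I-J_2$, $U=I-\tau A^*GA$, $T=J_1UJ_1$ and $R=ST$. Then $T$ and $R$ are nonexpansive, $T$ fixes every point of $\Gamma$, and $F(R)=\Omega$. The set $\Omega$ is closed and convex.

Proof. Let $\kappa=\tau(2-\tau L_1)>0$. For $x,y\in H_1$ and $d=GAx-GAy$, the firm nonexpansiveness of $G$ gives

$$\begin{aligned}\|Ux-Uy\|^2&=\|x-y\|^2-2\tau\langle Ax-Ay,d\rangle+\tau^2\|A^*d\|^2\\&\le\|x-y\|^2-\kappa\|d\|^2.\end{aligned} \tag{4}$$

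Hence $U$, $T$ and $R$ are nonexpansive. Since $\Gamma=\{x:J_1x=x,\ GAx=0\}$, both $U$ and $T$ fix every point of $\Gamma$, and $\Omega\subseteq F(R)$.

Conversely, let $x=Rx=SJ_1(UJ_1x)$, and take $p\in\Omega$. By (4) and (3),

$$\|x-p\|^2\le\|UJ_1x-p\|^2\le\|x-p\|^2-\|x-J_1x\|^2-\kappa\|GAJ_1x\|^2.$$

Thus $J_1x=x$ and $GAx=0$. So $x\in\Gamma$, and $x=STx=Sx$.

Finally, $F(R)=\bigcap_{y\in H_1}\{x:\|x-Ry\|\le\|x-y\|\}$. One inclusion is nonexpansiveness, and the other follows by taking $y=x$. Each set in the intersection is a closed half-space or all of $H_1$. ∎

**Lemma 3.2** Put $c=(\bar\gamma-\xi\beta)/2>0$. For all sufficiently small $a\ge0$,

$$a\xi\beta+\|I-aD\|\le1-ca. \tag{5}$$

There is exactly one $z\in\Omega$ such that

$$\langle(D-\xi f)z,\,z-x\rangle\le0\quad\text{for all }x\in\Omega, \tag{6}$$

and it is characterized by $z=P_\Omega(I-D+\xi f)z$.

Proof. Expanding $\|x-aDx\|^2$ gives $\|I-aD\|^2\le1-2a\bar\gamma+a^2\|D\|^2$. Since $t\le(1+t^2)/2$, we get $\|I-aD\|\le1-a\bar\gamma+a^2\|D\|^2/2$. This yields (5) whenever $a\|D\|^2\le2c$.

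For every $a>0$, and in particular for $a=1$, Lemma 2.1(b) identifies the solutions $z\in\Omega$ of (6) with the fixed points of $P_\Omega(I-aD+a\xi f)$. For small $a>0$ this mapping is a contraction by (5), so it has exactly one fixed point. ∎

We can now state the algorithm and prove its convergence.

**Algorithm 3.1** [5] Choose $x_0\in H_1$ and $\{a_n\}\subset[0,1]$, and compute $y_n$ and $x_{n+1}$ from (2) for $n\ge0$.

**Theorem 3.1** Suppose that (A1)–(A3) hold and that

(i) $a_n\to0$,

(ii) $\sum_n a_n=\infty$,

(iii) $\sum_n|a_{n+1}-a_n|<\infty$.

Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the point $z=P_\Omega(I-D+\xi f)z$, the unique solution of (6) in $\Omega$.

Proof. By (i), after discarding finitely many terms we may assume that (5) holds for every $a=a_n$. In particular $0\le ca_n\le1$. Put

$$u_n=a_n\xi f(x_n)+(I-a_nD)Sx_n,\qquad r_n=\|u_n-z\|,\qquad v=\xi f(z)-Dz.$$

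Since $x_{n+1}=Tu_n$ and $Tz=z$, we have $\|x_{n+1}-z\|\le r_n$. It is therefore enough to prove $r_n\to0$.

*Step 1. The basic estimate.* For $n\ge1$,

$$u_n-z-a_nv=a_n\xi\big(f(x_n)-f(z)\big)+(I-a_nD)(Sx_n-Sz),$$

so (5) gives $\|u_n-z-a_nv\|\le(1-ca_n)r_{n-1}$. By the triangle inequality and by squaring, respectively, we obtain

$$r_n\le(1-ca_n)r_{n-1}+a_n\|v\|, \tag{7}$$

$$ca_nr_{n-1}^2\le r_{n-1}^2-r_n^2+2a_n\langle v,u_n-z\rangle. \tag{8}$$

By (7), $r_n\le\max\{r_{n-1},\|v\|/c\}$. Hence $\{u_n\}$ and $\{x_n\}$ are bounded.

Suppose, for a contradiction, that $r=\limsup_n r_n>0$.

*Step 2. A weak limit $q$ of block averages lies outside $\Omega$.* Fix $\delta>0$ with $\delta\|v\|<r/2$, and choose $n_j\to\infty$ with $r_{n_j}\to r$. Let $I_j=\{m_j+1,\dots,n_j\}$ be the shortest block ending at $n_j$ whose weight $\sigma_j=\sum_{n\in I_j}a_n$ is at least $\delta$. By (ii), this block exists for large $j$, and $m_j\to\infty$. Since $\delta\le\sigma_j<\delta+a_{m_j+1}$, we have $\sigma_j\to\delta$. The averages

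$$w_j=\frac1{\sigma_j}\sum_{n\in I_j}a_nu_n$$

are bounded. Passing to a subsequence, we may assume that they converge weakly to a point $q$.

For large $j$ and every $n\in I_j$, (7) gives $r_{n-1}\ge r_{n_j}-\sigma_j\|v\|\ge r/2$. Summing (8) over $I_j$ and dividing by $\sigma_j$, we find

$$\frac{cr^2}{4}\le\frac{r_{m_j}^2-r_{n_j}^2}{\sigma_j}+2\langle v,w_j-z\rangle.$$

The fraction on the right has upper limit at most $0$, because $\limsup_j r_{m_j}\le r=\lim_j r_{n_j}$. Hence $\langle v,q-z\rangle>0$, and (6) shows that $q\notin\Omega$.

*Step 3. The point $q$ lies in $\Omega$.* Let $h_n=\|u_n-q\|^2$ and $M=\sup_nh_n$. We have

$$u_n-Ru_{n-1}=a_n\big(\xi f(x_n)-DSx_n\big)\to0.$$

As $R$ is nonexpansive and $\{u_n\}$ is bounded, it follows that $\|u_n-Rq\|^2\le h_{n-1}+\varepsilon_n$ with $\varepsilon_n\to0$. Expanding the left side about $q$ gives

$$\|q-Rq\|^2+2\langle u_n-q,\,q-Rq\rangle\le h_{n-1}-h_n+\varepsilon_n. \tag{9}$$

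Summation by parts yields

$$\begin{aligned}\sum_{n\in I_j}a_n(h_{n-1}-h_n)&=a_{m_j+1}h_{m_j}-a_{n_j}h_{n_j}+\sum_{m_j<n<n_j}(a_{n+1}-a_n)h_n\\&\le M\Big(a_{m_j+1}+\sum_{m_j<n<n_j}|a_{n+1}-a_n|\Big),\end{aligned} \tag{10}$$

and the last expression tends to $0$ by (i) and (iii). Multiplying (9) by $a_n/\sigma_j$ and summing over $I_j$, we therefore get

$$\|q-Rq\|^2+2\langle w_j-q,\,q-Rq\rangle\le o(1)\qquad(j\to\infty).$$

Since $w_j$ converges weakly to $q$, this forces $Rq=q$. By Lemma 3.1, $q\in\Omega$, which contradicts Step 2. ∎

**Remark 3.1** Here is the comparison with the route through the viscosity theorem. Fix $a>0$ satisfying (5). Then $g=(a\xi f+(I-aD)S)T$ is a contraction, and

$$u_n=\Big(1-\frac{a_n}{a}\Big)Ru_{n-1}+\frac{a_n}{a}\,g(u_{n-1}).$$

The change of variable is of the kind used in [15], and the rearrangement is as in [14, Section 2].

Written out in full, that route needs Lemmas 3.1 and 3.2 and Step 1, as ours does. It then needs:

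- the lemma on inequalities $s_{n+1}\le(1-\gamma_n)s_n+\delta_n$ [22], [5, Lemma 2.2], in both of its cases;
- a second recursion, for $\|u_{n+1}-u_n\|$, and one case of that lemma to get $u_n-Ru_n\to0$;
- the demiclosedness principle, with a weak subsequence argument, to get $\limsup_n\langle v,u_n-z\rangle\le0$;
- the other case of the lemma to conclude.

Steps 2 and 3 replace all of this, including the proofs of the two auxiliary results. They keep only the extraction of a weak limit and the expansion of the square in (9), which also underlies the usual proof of demiclosedness. No distance between two iterates is estimated.

**Remark 3.2** Condition (iii) enters only through (10). It can be replaced by the condition that $a_n>0$ and $a_{n+1}/a_n\to1$, which is known for viscosity iterations [7]. Indeed, the last sum in (10) is then at most $\sigma_j\sup_{n>m_j}|a_{n+1}/a_n-1|$, which tends to $0$.

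The other two convergence theorems of [5] are special cases.

**Corollary 3.1** Let $\Gamma\ne\emptyset$ and $S=D=I$, and let $f$ be a contraction of $H_1$ with constant $\beta\in(0,1)$. Assume $0<\xi<1/\beta$, (A3) and (i)–(iii). Then $\{x_n\}$ converges strongly to the unique point $z$ with $z=P_\Gamma(\xi f(z))$. If $f=0$, this is the element of $\Gamma$ of least norm.

Proof. Apply Theorem 3.1 with $\Omega=\Gamma$ and $\bar\gamma=1$. ∎

## IV. Applications

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [23] asks for a point of $C\cap A^{-1}(Q)$. For this problem, (2) takes the following form.

**Algorithm 4.1** [5] Choose $x_0\in H_1$ and $\{a_n\}\subset[0,1]$, and compute

$$\begin{cases} y_n=P_C\big(a_n\xi f(x_n)+(I-a_nD)Sx_n\big),\\ x_{n+1}=P_C\big(y_n+\tau A^*(P_Q-I)Ay_n\big).\end{cases}$$

**Corollary 4.1** Assume (A1)–(A3) with $\Gamma=C\cap A^{-1}(Q)$, and assume (i)–(iii). Then the sequence $\{x_n\}$ of Algorithm 4.1 converges strongly to the unique solution of (6) in $\Omega=C\cap A^{-1}(Q)\cap F(S)$.

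Proof. Take for $B_1$ and $B_2$ the normal cone mappings of $C$ and $Q$. They are maximal monotone, with resolvents $P_C$ and $P_Q$ [16], so Theorem 3.1 applies. ∎

## V. Numerical Examples

Two examples, both computed exactly, test the hypotheses of Theorem 3.1. In both, $H_1=H_2=\mathbb R$, $A=D=I$, $B_1=0$, $Sx=-x$, $f\equiv1$ and $\xi=1$. In each case $L_1=1$ and $\Omega=\{0\}$.

**Example 5.1** Condition (iii) cannot simply be deleted. Let $B_2=0$, so that (2) reads $x_{n+1}=a_n-(1-a_n)x_n$ for every $\tau$. Take

$$x_0=-\frac12,\qquad a_{2k}=\frac1{k+2},\qquad a_{2k+1}=\frac1{3k+7}.$$

Conditions (i) and (ii) hold. Induction gives $x_{2k}=-\frac12$ and $x_{2k+1}=\frac{k+3}{2(k+2)}$, so $\{x_n\}$ diverges. The insufficiency of (i) and (ii) is already known for Halpern's iteration; see [24].

**Example 5.2** The value $\tau L_1=2$ cannot be allowed in (A3). Let $B_2$ be the normal cone mapping of $\{0\}$, so that $J_2=0$, and let $\tau=2$. Then $x_{n+1}=(1-a_n)x_n-a_n$. Starting from $x_0=-1$, we get $x_n=-1\notin\Omega$ for all $n$, whatever the choice of $\{a_n\}$.
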